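\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,float}
\usepackage[section]{algorithm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Gap}{Gap}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{\bfseries Randomized algorithms for zero-sum equilibrium problems with query complexity sublinear in the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study equilibrium problems on a convex body in $\R^d$ whose bifunction $f$ is continuous, skew-symmetric, convex in its second variable and bounded by one. This class contains all continuous convex--concave games on convex bodies with payoffs in $[0,1]$. No Lipschitz-type condition is assumed. On a cube, we give a randomized algorithm that reaches expected gap $\varepsilon$ by solving $\widetilde O(d^{1/3}\varepsilon^{-10/3})$ strongly convex programs. At a small fixed accuracy the exponent $1/3$ is optimal, deterministic algorithms need $\Omega(\sqrt d)$ programs, and subgradient methods are known to need $\Omega(d)$ queries. On an arbitrary convex body, a second randomized algorithm reaches expected gap $\varepsilon$ after inspecting $\widetilde O(d^{2/3}\varepsilon^{-2})$ sections $f(x,\cdot)$. This last bound counts sections and not the work done on each of them. On some bodies, $\Omega(d^{1/3})$ sections are necessary at a small fixed accuracy.
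\end{abstract}

\section{Introduction}

The equilibrium problem (EP) asks for a point $\bar x$ of a convex set $C$ such that $f(\bar x,y)\ge0$ for all $y\in C$ \cite{BO,Fan}. Two-person zero-sum games are among its basic instances. Many methods for the EP freeze the first variable and minimize the convex \emph{section} $f(x,\cdot)$ plus a quadratic term. The extragradient method \cite{QMN} solves two such programs per iteration. Vinh \cite{Vinh} reduced this number to one by adapting the golden ratio algorithm of Malitsky \cite{Mal}. Both methods rely on a Lipschitz-type condition, and \cite{Vinh} closes with the problem of doing without it. Later adaptive methods for variational inequalities \cite{ABM,OTL,STV} work under local Lipschitz continuity, and the saddle point method of \cite{BCS} requires smoothness in one of the two variables.

In the absence of such regularity, the cost depends on the dimension $d$. Cutting-plane methods solve a bounded convex--concave game to accuracy $\varepsilon$ with $O(d\log(1/\varepsilon))$ subgradients \cite{NY,NOR}. On a cube, $\Omega(d)$ subgradients are necessary at a small fixed accuracy, even for randomized methods \cite{NY,BGP}. Hait et al.\ \cite{HLLZ} use entire sections and obtain the rate $\widetilde O((d/N)^{2/3})$ after $N$ rounds, which again calls for a number of rounds linear in $d$. Here $\widetilde O$ hides logarithmic factors. A convex program is much more expensive than a subgradient, so it is natural to ask what it buys.

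\medskip
{\bf Question.} {\it Without a Lipschitz-type condition, can every bounded zero-sum equilibrium problem in dimension $d$ be solved to a fixed accuracy with $o(d)$ convex programs, or at least with $o(d)$ sections?}
\medskip

For sections we answer yes on every convex body: $\widetilde O(d^{2/3})$ of them suffice. For programs we answer yes on cubes, and more generally on symmetric polytopes with polynomially many facets: $\widetilde O(d^{1/3})$ of them suffice. On the cube this exponent is optimal. Both algorithms are randomized, and their bounds involve no modulus of continuity of $f$.

We use several known ideas. These are the best-response dynamics of zero-sum games \cite{HS}, the ``be the leader'' inequality \cite{KV}, Gaussian smoothing \cite{DBW}, the coupling of an optimistic leader with a proximal step \cite{WA}, and exponential weights \cite{FS}. The exponent $1/3$ also governs the number of \emph{parallel rounds} needed to minimize a convex function on a cube \cite{Nem,CGJS}, but there each round makes polynomially many queries. Our bounds count all queries. The saving comes from the zero-sum structure. A single section, taken at the mean of a distribution of responses, bounds their average section from above. Moreover, two independent responses with the same distribution have expected payoff zero against each other.

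Section 2 fixes the setting and proves the basic estimate. Section 3 treats symmetric polytopes, and Section 4 treats arbitrary convex bodies. Lower bounds are proved in Section 5. Section 6 applies the algorithms to saddle point problems.

\section{Preliminaries}

Throughout, $C\subset\R^d$ is a convex body, that is, a compact convex set with nonempty interior. The norm $\|\cdot\|$ is Euclidean, and $g$ is a standard Gaussian vector in $\R^d$. We consider the problem
\begin{equation}\label{EP}
\text{find } \bar x\in C \text{ such that } f(\bar x,y)\ge0\quad\forall y\in C
\end{equation}
under the following conditions:
\begin{enumerate}
\item[(A1)] $f(x,y)=-f(y,x)$ for all $x,y\in C$;
\item[(A2)] $f(x,\cdot)$ is convex for every $x\in C$;
\item[(A3)] $f$ is continuous on $C\times C$ and $|f|\le1$.
\end{enumerate}
Thus $f$ is monotone, and it is concave in its first variable. A solution exists by Ky Fan's inequality \cite{Fan}. We measure the error of a point by
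\[
\Gap(x):=-\min_{y\in C}f(x,y)=\max_{y\in C}f(y,x)\in[0,1],
\]
which vanishes exactly at the solutions. The conditions and the gap are invariant under affine changes of variables.

The golden ratio algorithm of \cite{Vinh}, with $\varphi=(1+\sqrt5)/2$, is
\begin{equation}\label{GRA}
x^k=\frac{(\varphi-1)y^k+x^{k-1}}{\varphi},\qquad
y^{k+1}=\argmin_{y\in C}\Big\{\lambda f(y^k,y)+\frac12\|y-x^k\|^2\Big\}.
\end{equation}
Its analysis assumes the Lipschitz-type condition
\begin{equation}\label{Lip}
f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2 ,
\end{equation}
which we do not impose. In (\ref{GRA}) the running average is the proximal center. In our algorithms it is perturbed and placed in the first argument of $f$.

\begin{definition}\label{queries}
A \emph{program query} is a pair $(x,h)$, where $x\in C$ and $h:C\to\R\cup\{+\infty\}$ is proper, lower semicontinuous and strongly convex. The answer is the minimizer $y$ of $f(x,\cdot)+h$ on $C$, together with the germ of $f$ at $(x,y)$. A \emph{section query} is a point $x\in C$, and the answer is the function $f(x,\cdot)$. An algorithm knows $C$, learns about $f$ only through adaptive queries, and returns a point $\hat x\in C$.
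\end{definition}

Taking for $h$ the indicator of a point shows that program queries include values and subgradients. The germs only strengthen the lower bounds; our algorithms do not use them.

We now introduce the objects shared by the two algorithms. Fix $\varepsilon\in(0,1/2)$. We call $C$ \emph{normalized} if $0\in C$ and $\Prob(g\notin C)\le\varepsilon$. In this case we put $\bar g:=\E[g\mid g\in C]$. For $c\in C$ and $r>0$, let $C_{c,r}:=\{y\in C:\|y-c\|\le r\}$ and define the \emph{response}
\begin{equation}\label{B}
B_{c,r}(x):=\argmin_{y\in C_{c,r}}\Big\{f(x,y)+\frac{\varepsilon}{r^2}\|y-c\|^2\Big\}\qquad(x\in C).
\end{equation}
For $x\notin C$ we set $B_{c,r}(x):=c$, and no query is made. This map is continuous on $C$, hence Borel on $\R^d$.

Given a horizon $N$ and points $y^1,\dots,y^N\in C$, put $m:=\varepsilon N$, $x^0:=0$ and
\begin{equation}\label{avg}
A_k(v):=x^{k-1}+\frac{v-x^{k-1}}{m+k},\qquad x^k:=A_k(y^k),\qquad \theta_k:=\frac m{m+k}.
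\end{equation}
Equivalently, $x^k=(y^1+\dots+y^k)/(m+k)$.

\begin{lemma}\label{shift}
If $\psi:\R^d\to[-1,1]$ is Borel, then for all $v,v'\in\R^d$,
\[
\big|\E\psi(A_k(v)+\theta_kg)-\E\psi(A_k(v')+\theta_kg)\big|\le\frac{\|v-v'\|}{m}.
\]
\end{lemma}
\begin{proof}
The left side is at most twice the total variation distance between $g$ and $g+(v-v')/m$. By Pinsker's inequality this distance is at most $\|v-v'\|/(2m)$.
\end{proof}

The next lemma reduces the gap to a sum of one-step payoffs.

\begin{lemma}\label{leader}
Assume (A1)--(A3), let $C$ be normalized, and let $C=\bigcup_{j=1}^JC_{c_j,r}$. For arbitrary points $y^1,\dots,y^N\in C$, put
\[
H_j^k:=\E f\big(B_{c_j,r}(x^k+\theta_kg),y^k\big),
\]
where the expectation is over $g$ only. Then $\hat x:=x^N+\theta_N\bar g$ belongs to $C$ and
\[
\Gap(\hat x)\le5\varepsilon+\frac1N\max_{j}\sum_{k=1}^NH_j^k .
\]
\end{lemma}
\begin{proof}
The point $\hat x$ is a convex combination of $\bar g,y^1,\dots,y^N$, so it lies in $C$. Choose $y\in C$ with $f(y,\hat x)=\Gap(\hat x)$, and choose $j$ with $y\in C_{c_j,r}$. Define
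\[
\Phi(x):=\max_{b\in C_{c_j,r}}\Big\{f(b,x)-\frac\varepsilon{r^2}\|b-c_j\|^2\Big\}.
\]
By (A1) the maximum is attained at $B_{c_j,r}(x)$. Also $f(y,x)-\varepsilon\le\Phi(x)\le1$.

Suppose that $g\in C$, and put $u^k:=x^k+\theta_kg$ and $b^k:=B_{c_j,r}(u^k)$. Then $u^k\in C$ and $(m+k)u^k=(m+k-1)u^{k-1}+y^k$. The convexity of $f(b^k,\cdot)$ gives
\[
(m+k)\Phi(u^k)\le(m+k-1)\Phi(u^{k-1})+f(b^k,y^k).
\]
Summing over $k$, we obtain
\[
(m+N)\big(f(y,u^N)-\varepsilon\big)\le m+\sum_{k=1}^Nf(b^k,y^k).
\]
Now take expectations conditional on $g\in C$. Jensen's inequality gives $\E[f(y,u^N)\mid g\in C]\ge f(y,\hat x)$. Conditioning changes the mean of a $[-1,1]$-valued variable by at most $2\Prob(g\notin C)\le2\varepsilon$. Hence
\[
N\Gap(\hat x)\le(m+N)\Gap(\hat x)\le m+\varepsilon(m+N)+2\varepsilon N+\sum_{k=1}^NH_j^k .
\]
Since $m=\varepsilon N$, the claim follows.
\end{proof}

Finally, we recall some facts from convex geometry. For a convex body $K$ with $0$ in its interior and gauge $\|\cdot\|_K$, let
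\[
\ell(K):=\E\|g\|_K,\qquad w(K):=\E\max_{x\in K}\langle g,x\rangle .
\]
Let $\Lambda(C)$ be the infimum of $\ell(K)w(K)/d$ over all such $K$ that are invertible affine images of $C$. The following are the $MM^*$-estimates.

\begin{lemma}\label{MM}
There are absolute constants $\kappa,\alpha$ such that:
\begin{enumerate}
\item[\textup{(1)}] $\Lambda(C)\le\kappa\ln(d+1)$ if $C$ is centrally symmetric \textup{(see \cite{Pis})};
\item[\textup{(2)}] $\Lambda(C)\le\kappa d^{1/3}\ln^\alpha(d+1)$ for every $C$ \textup{(Rudelson \cite{Rud})};
\item[\textup{(3)}] $\Lambda(C)\le\kappa\ln^\alpha(d+1)$ for every $C$ \textup{(Bizeul and Klartag \cite{BK}, together with E.~Milman \cite{EM})}.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{sud}
\textup{(Sudakov, see \cite{LT})} There is an absolute constant $\kappa$ such that, if $c_1,\dots,c_J\in K$ have mutual distances at least $r$, then $r^2\ln J\le\kappa\, w(K)^2$.
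\end{lemma}

\section{An algorithm for cubes and symmetric polytopes}

\subsection{The algorithm}

In this section
\[
C=\{x\in\R^d:|\langle a_i,x\rangle|\le1,\ i=1,\dots,M\}.
\]
Put $\rho:=\sqrt{2\ln(2M/\varepsilon)}$ and $R:=\rho\sqrt d$. By John's theorem, after a linear change of variables $C$ contains the ball of radius $\rho$ about the origin and lies in the ball of radius $R$. We make this change, which for the cube $[-1,1]^d$ is just a dilation. Then $\|a_i\|\le1/\rho$, so
\[
\Prob(g\notin C)\le2Me^{-\rho^2/2}=\varepsilon .
\]
Thus $C$ is normalized, $\bar g=0$ and $C_{0,R}=C$. We write $B:=B_{0,R}$.

\begin{algorithm}[H]
\caption{(Averaged responses on a symmetric polytope)}\label{alg1}
{\bf Initialization:} Set $N:=\lceil(R/\varepsilon^2)^{2/3}\rceil$, $n:=\lceil\rho^2/\varepsilon^2\rceil$, $m:=\varepsilon N$, $\lambda:=mR/\sqrt N$ and $x^0=y^0:=0$.

\smallskip
{\bf Iterative Step:} For $k\ge1$, draw new independent standard Gaussian vectors $g_1^k,\dots,g_n^k$ and compute
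\begin{align}
b^k&=\frac1n\sum_{i=1}^nB\big(A_k(y^{k-1})+\theta_kg_i^k\big),\qquad z^k=(1-\varepsilon)b^k,\notag\\
y^k&=\argmin_{y\in C}\Big\{\lambda f(z^k,y)+\frac12\|y-y^{k-1}\|^2\Big\},\label{prox}\\
x^k&=A_k(y^k).\notag
\end{align}

{\bf Stopping Criterion:} Stop when $k=N$ and return $\hat x:=x^N$.
\end{algorithm}

\begin{remark}
Every program in Algorithm \ref{alg1} has the same form as the one in (\ref{GRA}). The parameters depend only on $d$, $M$ and $\varepsilon$.
\end{remark}

\subsection{Convergence analysis}

We first show that the section at $z^k$ can replace the section at the exact mean response. Let $\bar b^k$ be the expectation of $b^k$ conditional on the first $k-1$ iterations.

\begin{lemma}\label{mean}
Under (A1)--(A3), $\E f(\bar b^k,y^k)\le\E f(z^k,y^k)+4\varepsilon$.
\end{lemma}
\begin{proof}
Conditionally on the past, $b^k$ is an average of $n$ independent, identically distributed points of $C$. By Hoeffding's inequality,
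\[
\Prob(b^k-\bar b^k\notin\varepsilon C)\le2Me^{-n\varepsilon^2/2}\le\varepsilon .
\]
If $b^k-\bar b^k\in\varepsilon C$, then $z^k=(1-\varepsilon)\bar b^k+\varepsilon v$ with $v=(1-\varepsilon)(b^k-\bar b^k)/\varepsilon\in C$. Concavity in the first variable then gives
\[
f(z^k,y)\ge(1-\varepsilon)f(\bar b^k,y)-\varepsilon\ge f(\bar b^k,y)-2\varepsilon\qquad\forall y\in C.
\]
In particular this holds for $y=y^k$, although $y^k$ depends on the samples. On the remaining event we use $f(\bar b^k,y^k)-f(z^k,y^k)\le2$.
\end{proof}

\begin{theorem}\label{thm1}
Let $C$ be a centrally symmetric polytope with at most $2M$ facets, and let $f$ satisfy (A1)--(A3). Then Algorithm \ref{alg1} returns a point with $\E\Gap(\hat x)\le10\varepsilon$. It solves at most
\[
(n+1)N=O\big(d^{1/3}\,\varepsilon^{-10/3}\ln^{4/3}(M/\varepsilon)\big)
\]
strongly convex programs.
\end{theorem}
\begin{proof}
We apply Lemma \ref{leader} with $J=1$, $c_1=0$ and $r=R$, and write $H^k:=H_1^k$ and $\Delta_k:=\|y^k-y^{k-1}\|$.

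\smallskip\noindent
{\bf Step 1:} We bound $H^k$. Fix a run of the algorithm. Lemma \ref{shift} for $\psi=f(B(\cdot),y^k)$, followed by Jensen's inequality, gives
\[
H^k\le\E_g f\big(B(A_k(y^{k-1})+\theta_kg),y^k\big)+\frac{\Delta_k}m\le f(\bar b^k,y^k)+\frac{\Delta_k}m .
\]
By Lemma \ref{mean},
\begin{equation}\label{s1}
\E H^k\le\E\Big[f(z^k,y^k)+\frac{\Delta_k}m\Big]+4\varepsilon .
\end{equation}

\noindent
{\bf Step 2:} We use the proximal step. Let $\bar x$ solve (\ref{EP}). The objective in (\ref{prox}) is $1$-strongly convex, so
\[
2\lambda\big(f(z^k,y^k)-f(z^k,\bar x)\big)\le\|y^{k-1}-\bar x\|^2-\|y^k-\bar x\|^2-\Delta_k^2 .
\]
We have $f(z^k,\bar x)=-f(\bar x,z^k)\le0$ and $\Delta_k/m-\Delta_k^2/(2\lambda)\le\lambda/(2m^2)$. Summing over $k$ and using $\|y^0-\bar x\|\le R$, we get
\begin{equation}\label{s2}
\frac1N\sum_{k=1}^N\Big[f(z^k,y^k)+\frac{\Delta_k}m\Big]\le\frac{R^2}{2\lambda N}+\frac\lambda{2m^2}=\frac R{\varepsilon N^{3/2}}\le\varepsilon .
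\end{equation}

\noindent
{\bf Step 3:} Lemma \ref{leader}, (\ref{s1}) and (\ref{s2}) give $\E\Gap(\hat x)\le10\varepsilon$. The number of programs follows from $n=O(\rho^2\varepsilon^{-2})$ and $N=O(d^{1/3}\rho^{2/3}\varepsilon^{-4/3})$.
\end{proof}

\begin{remark}
The class (A1)--(A3) on $[-1,1]^d$ contains $f(x,y)=(h(y)-h(x))/2$ for every convex $h$ that is $1$-Lipschitz in the maximum norm. By \cite{BGP}, a randomized method that sees only values and subgradients therefore needs $\Omega(d)$ queries on this class at a small fixed accuracy. So programs improve the worst case over the whole class from $d$ to $\widetilde O(d^{1/3})$. Concavity in the first variable matters here. If $h'$ is a selection of subgradients, the bifunction $\langle h'(x),y-x\rangle$ is monotone, but its sections reveal only subgradients of $h$.
\end{remark}

\section{An algorithm for arbitrary convex bodies}

\subsection{The algorithm}

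Lemma \ref{mean} has no analogue on a general body. On a simplex, for example, an average of few vertices can be far from its mean. We therefore split each move into a predictable long part and a random short part. Exponential weights on a net of $C$ select the long part, and the Gaussian noise masks the short one.

Let $C$ be normalized and let $C=\bigcup_{j=1}^JC_{c_j,r}$. We write $B_j:=B_{c_j,r}$.

\begin{algorithm}[H]
\caption{(Local responses with exponential weights)}\label{alg2}
{\bf Initialization:} Set $N:=\lceil\max\{r,2\ln J\}/\varepsilon^2\rceil$, $m:=\varepsilon N$, $x^0:=0$ and $\pi_j^1:=1/J$.

\smallskip
{\bf Iterative Step:} For $k\ge1$, draw new independent standard Gaussian vectors $g^k,\tilde g^k$ and compute
\begin{align*}
&\bar c^k=\sum_j\pi_j^kc_j,\qquad p^k=A_k(\bar c^k)+\theta_kg^k,\qquad y^k=\sum_j\pi_j^kB_j(p^k),\\
&x^k=A_k(y^k),\qquad q^k=x^k+\theta_k\tilde g^k,\\
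&\xi_j^k=f(B_j(q^k),y^k),\qquad
\pi_j^{k+1}=\frac{\pi_j^k\exp(\varepsilon\xi_j^k)}{\sum_i\pi_i^k\exp(\varepsilon\xi_i^k)} .
\end{align*}

{\bf Stopping Criterion:} Stop when $k=N$ and return $\hat x:=x^N+\theta_N\bar g$.
\end{algorithm}

\begin{remark}\label{cost}
Since $\xi_j^k=-f(y^k,B_j(q^k))$, an iteration uses at most three sections, those at $p^k$, $q^k$ and $y^k$. It solves up to $2J$ programs on them, and $J$ may be exponential in $d^{2/3}$. The theorem below bounds the number of section queries and not the running time.
\end{remark}

\subsection{Convergence analysis}

\begin{lemma}\label{self}
Under (A1)--(A3), $\E\sum_j\pi_j^k\xi_j^k\le r/m$ for every $k$.
\end{lemma}
\begin{proof}
Condition on the first $k-1$ iterations. This fixes $A_k$, $\pi^k$, $\bar c^k$ and the map $B:=\sum_j\pi_j^kB_j$. We have $y^k=B(p^k)$ and $\|y^k-\bar c^k\|\le r$. By concavity,
\[
\sum_j\pi_j^k\xi_j^k\le f(B(q^k),y^k).
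\]
Let $\tilde p^k:=A_k(\bar c^k)+\theta_k\tilde g^k$. Lemma \ref{shift}, applied for fixed $g^k$, gives
\[
\E f(B(q^k),y^k)\le\E f\big(B(\tilde p^k),B(p^k)\big)+\frac rm .
\]
The points $\tilde p^k$ and $p^k$ are independent and identically distributed. By (A1), the last expectation is zero.
\end{proof}

\begin{theorem}\label{thm2}
Let $C\subset\R^d$ be any convex body. There are an affine change of variables and a net, depending only on $C$ and $\varepsilon$, with the following property. For every $f$ satisfying (A1)--(A3), Algorithm \ref{alg2} returns a point with $\E\Gap(\hat x)\le8\varepsilon$ after
\[
O\big((d\,\Lambda(C))^{2/3}\,\varepsilon^{-2}\ln^{1/3}(1/\varepsilon)\big)
\]
section queries. By Lemma \ref{MM}\,(3), this number is $\widetilde O(d^{2/3}\varepsilon^{-2})$.
\end{theorem}
\begin{proof}
{\bf Step 1:} We prove the error bound for any normalized body and any net. Since $|\xi_j^k|\le1$, Hoeffding's lemma gives
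\[
\ln\sum_j\pi_j^ke^{\varepsilon\xi_j^k}\le\varepsilon\sum_j\pi_j^k\xi_j^k+\frac{\varepsilon^2}2 .
\]
Summed over $k$, the left side equals $\ln\big(J^{-1}\sum_j\exp(\varepsilon\sum_k\xi_j^k)\big)$. As $\ln J\le N\varepsilon^2/2$, we obtain
\begin{equation}\label{hedge}
\max_j\sum_k\xi_j^k\le\sum_k\sum_j\pi_j^k\xi_j^k+\varepsilon N .
\end{equation}
The number $H_j^k$ of Lemma \ref{leader} is the expectation of $\xi_j^k$ conditional on all variables drawn before $\tilde g^k$. Repeated use of Hoeffding's lemma gives $\E\exp\big(\varepsilon\sum_k(H_j^k-\xi_j^k)\big)\le e^{N\varepsilon^2/2}$ for each $j$. Summing over $j$ and using Jensen's inequality, we get
\begin{equation}\label{mart}
\E\max_j\sum_k(H_j^k-\xi_j^k)\le\frac{\ln J}\varepsilon+\frac{N\varepsilon}2\le\varepsilon N .
\end{equation}
Lemmas \ref{leader} and \ref{self}, together with (\ref{hedge}) and (\ref{mart}), yield
\[
\E\Gap(\hat x)\le7\varepsilon+\frac rm\le8\varepsilon .
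\]

\noindent
{\bf Step 2:} We choose the coordinates. Take an affine image $K$ of $C$ with $\ell(K)w(K)\le2d\Lambda(C)$. For $a$ in the polar body of $K$ we have $\|g\|_K\ge\max\{\langle a,g\rangle,0\}$, so $\|a\|\le\sqrt{2\pi}\,\ell(K)$. Thus the gauge of $K$ is Lipschitz with constant $\sqrt{2\pi}\,\ell(K)$. Gaussian concentration gives $\Prob(\|g\|_K>t)\le\varepsilon$ for
\[
t:=\ell(K)\big(1+2\sqrt{\pi\ln(1/\varepsilon)}\big).
\]
We replace $C$ by $tK$. This body is normalized, and its width is
\[
w:=w(tK)=O\big(d\Lambda(C)\sqrt{\ln(1/\varepsilon)}\big).
\]

\noindent
{\bf Step 3:} We choose the net. Put $r:=w^{2/3}$, and let $c_1,\dots,c_J$ be a maximal $r$-separated subset of $C$. The sets $C_{c_j,r}$ cover $C$, and Lemma \ref{sud} gives $\ln J\le\kappa w^2/r^2=\kappa r$. Hence $N=O(w^{2/3}\varepsilon^{-2})$, and at most $3N$ sections are used.
\end{proof}

\begin{remark}
The bound is already sublinear in $d$ without the recent result \cite{BK}. Lemma \ref{MM}\,(1) gives the exponent $2/3$ for symmetric bodies, and Lemma \ref{MM}\,(2) gives $8/9$ for all bodies.
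\end{remark}

\section{Lower bounds}

We hide a chain of random linear forms, as in \cite{Nem}. As in \cite{WS}, we make the unexplored part of the chain flat, so that minimization does not detect it. The bifunction describes a game in which the player who follows the chain further wins.

\subsection{A family of bifunctions}

Fix an integer $L\ge1$ and put $\eta:=1/(16L)$. Define
\[
P(t):=\max\{t-\eta,0\},\qquad Q(t):=\max\{-\eta-t,0\},\qquad \sigma(t):=t-P(t)+Q(t).
\]
Thus $\sigma$ is the projection onto $[-\eta,\eta]$. Let
\begin{align*}
\omega(s,t)&:=st-\sigma(s)\sigma(t),\\
\vartheta(s,t)&:=(\sigma(s)-Q(s))P(t)+(2+\sigma(s))Q(t),\\
\Theta(s,t)&:=\vartheta(s,t)-\vartheta(t,s).
\end{align*}
Direct expansion shows that
\begin{equation}\label{id}
\Theta(s,t)=\omega(s,t)-2Q(s)\qquad\text{whenever } s\le\eta\text{ and }t\ge-\eta .
\end{equation}

Let $z_1,\dots,z_L:C\to[-1,1+\eta]$ be affine, and let $z_0:=1$. For $x,y\in C$ write
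\[
s_i:=\min_{0\le l\le i}z_l(x),\qquad t_i:=\min_{0\le l\le i}z_l(y).
\]
For $1\le k\le L$, define
\[
F_k(x,y):=\sum_{i=1}^k\big[\omega(s_i,t_{i-1})-\omega(s_{i-1},t_i)\big]+\Theta(s_k,t_k),\qquad
W_k:=4\eta\sum_{l=1}^kP\circ z_l .
\]
Note that $0\le W_k\le1/4$.

\begin{lemma}\label{chain}
The functions $F_k$ have the following properties.
\begin{enumerate}
\item[\textup{(1)}] $F_k$ is continuous and skew-symmetric, $|F_k|\le8+4\eta^2$, and $F_k(x,\cdot)+W_k$ is convex.
\item[\textup{(2)}] For $i\ge2$, we have $F_i(x,y)=F_{i-1}(x,y)$ in each of these cases:

\textup{(a)} $s_i=s_{i-1}\le\eta$ and $z_i(y)\ge-\eta$;

\textup{(b)} $t_i=t_{i-1}\le\eta$ and $z_i(x)\ge-\eta$;

\textup{(c)} $s_{i-1},s_i,t_{i-1},t_i\in[-\eta,\eta]$.
\item[\textup{(3)}] If $s_L\le\eta$ and $t_L=1$, then $F_L(x,y)\le-3/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Continuity and skew-symmetry are clear. The sequences $s_i,t_i$ are nonincreasing in $[-1,1]$, so
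\[
\sum_i|s_it_{i-1}-s_{i-1}t_i|\le\sum_i\big(|s_i-s_{i-1}|+|t_i-t_{i-1}|\big)\le4 .
\]
The same sum for $\sigma(s_i),\sigma(t_i)$ is at most $4\eta^2$. Also $|\vartheta|\le2$ on $[-1,1]^2$. This proves the bound.

For convexity, fix $x$ and $k$, and in this argument set $s_{k+1}:=s_k$. Up to a constant,
\[
F_k(x,y)=e(t_k)+\sum_{i=1}^k\phi_i(t_i),
\]
where $e(t):=\Theta(s_k,t)-\omega(s_k,t)$ and $\phi_i(t):=\omega(s_{i+1},t)-\omega(s_{i-1},t)$.

The function $e$ is piecewise linear. Its slopes on $t<-\eta$, on $|t|<\eta$ and on $t>\eta$ are respectively
\[
-2P(s_k)-\big(2+2\sigma(s_k)-Q(s_k)\big),\qquad-2P(s_k),\qquad-P(s_k).
\]
So $e$ is convex and nonincreasing. Since $t_k$ is concave in $y$, the term $e(t_k)$ is convex in $y$.

Next, $\phi_i(t)=-\alpha_it+\beta_i\sigma(t)$, where
\[
\alpha_i:=s_{i-1}-s_{i+1}\ \ge\ \beta_i:=\sigma(s_{i-1})-\sigma(s_{i+1})\ \ge\ 0 .
\]
Hence $\phi_i$ is nonincreasing and $\phi_i+\beta_iP$ is convex. Therefore
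\[
\phi_i(t_i)+\beta_i\sum_{l=1}^kP(z_l(y))=\max_{0\le j\le i}\Big\{\phi_i(z_j(y))+\beta_i\sum_{l=1}^kP(z_l(y))\Big\}
\]
is a maximum of convex functions of $y$. Since $\sum_i\beta_i\le4\eta$, the function $F_k(x,\cdot)+W_k$ is convex.

(2) We have
\[
F_i-F_{i-1}=\omega(s_i,t_{i-1})-\omega(s_{i-1},t_i)+\Theta(s_i,t_i)-\Theta(s_{i-1},t_{i-1}).
\]
In case (a), either $t_i=t_{i-1}$ and the right side is zero, or $t_{i-1}>t_i\ge-\eta$ and it is zero by (\ref{id}). Case (b) follows by skew-symmetry. In case (c) all four terms vanish.

(3) All $t_i$ equal $1$, so the sum telescopes. By (\ref{id}),
\[
F_L(x,y)\le2\omega(s_L,1)-\omega(1,1)\le2\eta-1+\eta^2\le-\tfrac34 .\qedhere
\]
\end{proof}

\subsection{Program queries on the cube}

\begin{theorem}\label{thm3}
There are absolute constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$ and $C=[-1,1]^d$, and consider an algorithm that makes at most $T$ program queries.
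\begin{enumerate}
\item[\textup{(1)}] If the algorithm is randomized and $T\le c\,(d/\ln d)^{1/3}$, then $\E\Gap(\hat x)\ge1/36$ for some $f$ satisfying (A1)--(A3).
\item[\textup{(2)}] If it is deterministic and $T\le c\sqrt d$, then $\Gap(\hat x)\ge1/18$ for some such $f$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that exactly $T$ queries are made. Put $L:=2T+1$, $\tau:=\eta/3$ and $D:=\lfloor d/L\rfloor$. Fix $L$ disjoint blocks of $D$ coordinates. Let $a_l$ be supported on the $l$-th block, with $\|a_l\|_1=1$. Define
\[
z_l(x):=\begin{cases}\langle a_l,x\rangle,&l\text{ odd},\\ \langle a_l,x\rangle+2\tau,&l\text{ even},\end{cases}
\qquad f_k(x,y):=\frac{F_k(x,y)+W_k(y)-W_k(x)}9 .
\]
By Lemma \ref{chain}\,(1), each $f_k$ satisfies (A1)--(A3). It depends only on $a_1,\dots,a_k$. The hard instance will be $f:=f_L$. We say that $x$ is \emph{small at} $l$ if $|\langle a_l,x\rangle|<\tau$. In that case $|z_l(x)|<\eta$.

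\smallskip\noindent
{\bf Step 1:} Let $k$ be odd, let $x$ be small at all $l\ge k$, and let $y$ be small at all $l>k$. We claim that $f_L=f_k$ near $(x,y)$.

The hypotheses are open conditions, so it is enough to check equality at $(x,y)$. The terms of $W_L$ with $l>k$ vanish at both points. It remains to show that $F_i=F_{i-1}$ for $i>k$. Since $s_k\le z_k(x)<\tau<z_{k+1}(x)$, case (a) of Lemma \ref{chain}\,(2) applies for $i=k+1$. For $i>k+1$, both $s_{i-1}$ and $t_{i-1}$ are less than $\eta$. If $s_i=s_{i-1}$ or $t_i=t_{i-1}$, then (a) or (b) applies. Otherwise $s_i=z_i(x)$ and $t_i=z_i(y)$, and (c) applies.

\smallskip\noindent
{\bf Step 2:} We simulate the algorithm, answering its $j$-th query $(x^j,h_j)$ with $f_{2j-1}$ in place of $f$. Let $y^j$ be the minimizer returned, and let $x^{T+1}$ be the output. Suppose that
\begin{equation}\label{good}
\begin{aligned}
&x^j\text{ is small at all }l\ge2j-1\quad(j\le T+1),\\
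&y^j\text{ is small at all }l\ge2j\quad(j\le T).
\end{aligned}
\end{equation}
By Step 1, $f$ and $f_{2j-1}$ have the same germ at $(x^j,y^j)$. Thus $y^j$ is a local minimizer of the convex function $f(x^j,\cdot)+h_j$, and so it is the global one. By induction, the simulation coincides with the true run on $f$.

The output is small at the odd index $L$, so it has $s_L\le\eta$. The blocks are disjoint, so some $y\in C$ has $\langle a_l,y\rangle=1$ for all $l$, and then $t_L=1$. Lemma \ref{chain}\,(3) gives
\[
\Gap(x^{T+1})\ge-f(x^{T+1},y)\ge\tfrac19\big(\tfrac34-\tfrac14\big)=\tfrac1{18}.
\]

\noindent
{\bf Step 3:} We prove (1). Let the entries of $a_l$ on its block be independent and uniform on $\{\pm1/D\}$. In the simulation, $x^j$ is independent of $(a_l)_{l\ge2j-1}$, and $y^j$ is independent of $(a_l)_{l\ge2j}$. By Hoeffding's inequality, (\ref{good}) fails with probability at most $2L^2e^{-D\tau^2/2}$. Since $\tau=1/(48L)$, this is at most $1/2$ when $T\le c(d/\ln d)^{1/3}$, $c$ is small and $d$ is large. The expected gap, averaged over the vectors $a_l$, is then at least $1/36$. So the same bound holds for some fixed choice of them.

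\smallskip\noindent
{\bf Step 4:} We prove (2). For small $c$ and large $d$ we have $D>L$. When the simulation produces $x^j$, choose those $a_l$ with $l\le2j-1$ that are not yet fixed. Take them orthogonal to $x^1,\dots,x^j,y^1,\dots,y^{j-1}$. This is possible because there are at most $L$ such vectors. Then (\ref{good}) holds.
\end{proof}

\begin{corollary}\label{tight}
Fix $\delta\in(0,1/36)$. For the class (A1)--(A3) on $[-1,1]^d$, the least number of strongly convex programs with which a randomized algorithm can guarantee $\E\Gap(\hat x)\le\delta$ is $d^{1/3}$, up to factors polylogarithmic in $d$.
\end{corollary}
\begin{proof}
Combine Theorem \ref{thm1}, for $M=d$ and $\varepsilon=\delta/10$, with Theorem \ref{thm3}\,(1).
\end{proof}

\subsection{Section queries}

A power of $d$ is also unavoidable in Theorem \ref{thm2}.

\begin{theorem}\label{thm4}
For every $T\ge1$ there is a convex body of dimension $O(T^3)$ on which every randomized algorithm making $T$ section queries has $\E\Gap(\hat x)\ge1/36$ for some $f$ satisfying (A1)--(A3).
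\end{theorem}
\begin{proof}
Put $L:=4(T+1)$, $\tau:=\eta/(L+1)$ and $D:=2/\tau=32L(L+1)$. Let $C$ be the product of $L$ probability simplices with $D$ vertices each, viewed in its affine hull. Denote the coordinates by $x_{l,j}$. Draw $j_1,\dots,j_L$ independently and uniformly from $\{1,\dots,D\}$, and set
\[
z_l(x):=x_{l,j_l}+l\tau,\qquad W(x):=4\eta\sum_{l,j}P(x_{l,j}+l\tau).
\]
The function $W$ does not depend on the hidden indices. Moreover, $W-W_L$ is convex and $0\le W\le4\eta L=1/4$. Hence
\[
f(x,y):=\frac{F_L(x,y)+W(y)-W(x)}9
\]
satisfies (A1)--(A3).

Suppose that $x_{k,j_k}<\tau$. Then $z_k(x)<(k+1)\tau\le z_l(x)$ for $l>k$, so $s_i=s_k\le\eta$ for all $i\ge k$. Since every $z_i$ is nonnegative, Lemma \ref{chain}\,(2a) gives $F_L(x,\cdot)=F_k(x,\cdot)$. Thus the section at $x$ depends only on $j_1,\dots,j_k$. Lemma \ref{chain}\,(3), with $y$ the vertex determined by $j_1,\dots,j_L$, also gives $\Gap(x)\ge1/18$.

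For each of the $T$ queries, and then for the output, reveal new indices in order until one satisfies $x_{k,j_k}<\tau$. The current point $x$ is independent of the unrevealed indices. At most $D/2$ coordinates in any block are at least $\tau$, so each new index succeeds with conditional probability at least $1/2$. The expected number of revealed indices is therefore at most $2(T+1)=L/2$. By Markov's inequality, all $T+1$ searches succeed with probability at least $1/2$. In that case the output has gap at least $1/18$. Averaging over the hidden indices completes the proof.
\end{proof}

\section{Application to saddle point problems}

Let $U$ and $V$ be convex bodies whose dimensions add up to $d$. Let $\mathcal L:U\times V\to[0,1]$ be continuous, convex in $u$ and concave in $v$. On $C:=U\times V$, define
\[
f\big((u,v),(u',v')\big):=\mathcal L(u',v)-\mathcal L(u,v').
\]

\begin{corollary}
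Let $\delta\in(0,1)$. A randomized algorithm finds $(\hat u,\hat v)\in U\times V$ with
\[
\E\Big[\max_{v\in V}\mathcal L(\hat u,v)-\min_{u\in U}\mathcal L(u,\hat v)\Big]\le\delta
\]
after inspecting $\widetilde O(d^{2/3}\delta^{-2})$ functions of the form $\mathcal L(\cdot,v)$ or $\mathcal L(u,\cdot)$. If $U$ and $V$ are unit cubes, then $\widetilde O(d^{1/3}\delta^{-10/3})$ evaluations of proximal maps of $\mathcal L(\cdot,v)$ on $U$ and of $-\mathcal L(u,\cdot)$ on $V$ suffice.
\end{corollary}
\begin{proof}
The bifunction $f$ satisfies (A1)--(A3), and its gap is the duality gap in the statement. The section of $f$ at $(u,v)$ is determined by $\mathcal L(\cdot,v)$ and $\mathcal L(u,\cdot)$. So the first claim follows from Theorem \ref{thm2} with $\varepsilon=\delta/8$. On a product of cubes, each program of Algorithm \ref{alg1} splits into one proximal step for each player. So the second claim follows from Theorem \ref{thm1} with $\varepsilon=\delta/10$.
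\end{proof}

\section{Conclusions}

At a fixed accuracy, bounded continuous zero-sum equilibrium problems can be solved without the condition (\ref{Lip}) by a number of queries sublinear in the dimension. On the cube, the optimal number of strongly convex programs is $d^{1/3}$ up to logarithms, and attaining it requires randomization. On general convex bodies, the worst-case exponent for section queries lies between $1/3$ and $2/3$. We have not determined it, and we do not know whether $o(d)$ program queries suffice on every body.

Up to logarithms, our bounds improve on cutting planes when $\varepsilon\gg d^{-1/5}$ on the cube, and when $\varepsilon\gg d^{-1/6}$ in general. The best dependence on $\varepsilon$ remains open. Our results concern new algorithms and do not assert the convergence of (\ref{GRA}) itself without (\ref{Lip}).

\end{document}
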